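# Guaranteed Interception from Behind of an Evading Target by a Vehicle with Turn Radius Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar Dubins pursuer must get onto the trail of a Dubins target, with aligned heading and at most a distance $\ell$ behind it. The target's future path is unknown. For identical vehicles of turn radius one and every $\ell<2\pi$, we give a closed-form necessary and sufficient condition for guaranteed interception, valid at every initial state. When $\ell\le\pi$, the pursuer wins only if it can win by flying a shortest path to the target's initial pose. For every $\ell\in(\pi,2\pi)$ it has additional winning states. We also treat a pursuer that starts sufficiently far away and has a turn radius no larger than the target's. If it is faster, we find the exact optimal guaranteed interception time for lags up to a fixed fraction of the initial range. If it is equally fast, we find the exact optimal guaranteed lag, unless both vehicles start out pointing nearly opposite to the line of sight.

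## I. INTRODUCTION

An air vehicle that has to escort, inspect or engage another aircraft must arrive behind it and fly in the same direction. Manyam, Casbeer, Von Moll and Fuchs [1] posed this as a path planning problem. They observed that the target's future path is usually unknown, replaced it by a circular extrapolation, and studied the shortest path that intercepts a target on that circle. This leaves open what the pursuer can guarantee when the target is free to depart from every prediction. We address that question here.

In [1] the goal is an imaginary point, the rabbit, which follows the target along its path. We keep this idea. Interception occurs when the pursuer has a position and heading that the target had earlier. The length of trail between the two vehicles is called the lag.

Both vehicles follow the planar Dubins model [2]. For identical vehicles, we decide the game at every initial state for all lags shorter than one turning circle. At long range, we compute the value of the game for a pursuer that is at least as fast as the target and turns at least as tightly, with one small set of headings excluded at equal speeds.

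### A. Literature

Interception with a heading constraint is well understood when the target's motion is known. The circular case was treated in [1] under a separation of four turn radii, constant velocity targets in [3], and general prescribed motions in [4]. The shortest Dubins paths are classified in [5], and the reachable sets are described in [6]. Lemma 2 below is a form of that known geometry, which we derive in the coordinates we need.

Against an evading target, the classical model is Isaacs' game of two cars [7], in which capture depends on position only. Cockayne [8] found the conditions for point capture, and Merz [9] studied identical cars with a capture radius. Copying or mirroring the opponent's turns is a familiar device in these games. The work closest to Section IV is by Chaudhari and Chakraborty [10]. For a faster and more agile pursuer at long range, they obtain optimal play from a matrix game on the common tangents of the turning circles, with no condition on the final heading. We show that the common tangents still give the value when the pursuer must finish on the trail, and we allow equal radii and equal speeds.

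Air combat games with angular terminal conditions were studied computationally in [11], [12]. Merz and Hague [12] found that, in their example, most initial geometries allow each aircraft to evade the other. Wang and Krstić [13] give feedback laws for aligned capture by a faster pursuer of variable speed, with no prescribed bound on its turn rate. We know of no earlier exact solution of the game considered here.

Section II states the problem. Section III treats identical vehicles, Section IV treats the long range game, and Section V concludes.

## II. Problem Description

Identify the plane with $\mathbb C$. Choose units in which the pursuer's speed and the target's minimum turn radius are one. The motion is

$$\dot x_P=e^{i\theta_P},\quad \dot\theta_P=u/\rho,\qquad \dot x_T=\nu e^{i\theta_T},\quad \dot\theta_T=\nu w,$$

where $0<\nu\le1$, $0<\rho\le1$, and the controls $u,w$ are measurable with values in $[-1,1]$. A *pose* is $q=(x,\theta \bmod 2\pi)$. The pursuer *intercepts at time $t$ with lag $\nu(t-s)$* if $q_P(t)=q_T(s)$ for some $s\in[0,t]$.

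A *strategy* for the pursuer plans a control, follows it until it decides to replan, and then repeats. The plans and the replanning decisions depend only on the paths flown so far, and there are finitely many replanning instants in bounded time. This covers sampled feedback, event-triggered replanning, and following the trail at a positive lag. A strategy *guarantees lag $\ell$* if it intercepts with lag at most $\ell$ against every target path. We ask

- from which initial states a given lag can be guaranteed, and
- how soon it can be guaranteed.

For lower bounds we give the target a rule that determines $w$ on $[0,t]$ from $u$ on $[0,t]$. Applying the rule to the successive plans of a given strategy produces an admissible target path that defeats that strategy.

Let $D$ be the length of a shortest pursuer path from the current pose $q_P$ to the current pose $q_T$. Write L and R for left and right arcs of minimum radius, C for either, and S for a segment. By Dubins' theorem [2], a shortest path exists. It is of type CSC, possibly with pieces of length zero, or of type CCC with a middle arc longer than a half circle. The set of states with $D\le\ell$ is closed.

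When $\nu=1$, guaranteeing lag $\ell$ is equivalent to forcing $D\le\ell$ at some time. Once $D\le\ell$, the pursuer flies the shortest path and arrives with lag $D$. Conversely, at an interception with lag at most $\ell$, the trail itself shows that $D\le\ell$.

The contributions are the following.

- For $\nu=\rho=1$ and $0<\ell<2\pi$, we determine in closed form all initial states from which lag $\ell$ can be guaranteed (Theorem 1).
- For $\nu<1$, $\rho\le1$, large initial range $r$ and $0<\ell\le\nu r/2$, we determine the optimal guaranteed time (Theorem 2a).
- For $\nu=1$, $\rho\le 1$ and large $r$, we determine the optimal guaranteed lag, provided one of the two headings is within $3$ radians of the line of sight (Theorem 2b).

### A. Solution Approach

Every nontrivial path from a pose to a mirror image of that pose has length at least $2\pi$. A target that follows a mirror image of the pursuer with a small delay $\tau$ therefore keeps $D\ge2\pi-\tau$. Outside an explicit set of states, we show that the target can keep $D>\ell$ either forever or until this defense becomes available. At close range it uses a sequence of turn reversals, similar to the scissors maneuver of air combat [14].

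At long range we measure the progress of each vehicle in the directions of the common tangents. A target that does not flee along a tangent loses progress. Within a bounded time, this loss pays for the extra turn that the pursuer needs to join the trail.

## III. Analysis of Identical Vehicles

In this section $\nu=\rho=1$. For real representatives of the headings, define

$$a=\frac{\theta_T-\theta_P}{2},\qquad z=X+iY=(x_T-x_P)\,e^{-i(\theta_P+\theta_T)/2}.$$

Adding $2\pi$ to $\theta_T$ changes $(z,a)$ to $(-z,a+\pi)$. We can therefore *normalize* the state so that $X\ge0$ and $|a|\le\pi$, with $|a|\le\pi/2$ if $X=0$. The two poses are mirror images in some line exactly when $X=0$. Put

$$\omega=2\cos a-|Y|+iX,\qquad c_M=2e^{iM}\ \ (M\in\mathbb R),\qquad W=2|a|+|\omega-c_{|a|}|.$$

The number $|\omega|$ is the distance between the centers of two oppositely oriented turning circles, one of each vehicle. These circles overlap when $|\omega|<2$. For $|\omega|\ge2$, take $\arg\omega\in[0,\pi]$ and set

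$$S=\sqrt{|\omega|^2-4},\qquad M=\arg\omega-\arctan\frac S2,\qquad 
\Phi=\begin{cases}2M+S,& M\ge|a|,\\ W,& M<|a|.\end{cases}$$

Then $\omega=(2+iS)e^{iM}$, and the two expressions for $\Phi$ agree when $M=|a|$.

**Theorem 1.** *Let $\nu=\rho=1$ and $0<\ell<2\pi$. Put*

$$\lambda=\ell/2,\qquad a_*=(2\pi-\lambda)/3,\qquad A=\max\{|a|,a_*\}.$$

*The pursuer can guarantee lag $\ell$ if and only if the normalized initial state satisfies one of the following:*

*(i) $|\omega|\ge2$ and $\Phi\le\ell$;*

*(ii) $|\omega|<2$, $\ell>\pi$, and $|\omega-c_{-A}|\ge4\sin\frac{\lambda+A}{2}$.*

We prove the theorem through Lemmas 1–6, after recording some formulas. With $p=(u+w)/2$, the relative motion is

$$\dot X=pY,\qquad \dot Y=2\sin a-pX,\qquad \dot a=(w-u)/2. \tag{1}$$

Reflecting the plane changes the signs of $Y,a,u,w$ and leaves $\omega$ unchanged. While $Y\le0$, equation (1) gives

$$\dot\omega=ip\,(\omega-c_a)\ \text{ if } w=1,\qquad \dot\omega=ip\,(\omega-c_{-a})\ \text{ if } u=-1, \tag{2}$$

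and $\dot a=1-|p|$ in both cases.

We use polar coordinates $\omega=c_{-A}+id\,e^{i\chi}$ about $c_{-A}$. For any real $A$ and $M$,

$$|\omega|^2-4=d\,\bigl(d-4\sin(\chi+A)\bigr),\qquad c_M-c_{-A}=4i\sin\tfrac{M+A}{2}\,e^{i(M-A)/2}. \tag{3}$$

When $X\ge0$ and $0<A<\pi$, we have $d>0$ and $|\chi|<\pi/2$.

If $\pi<\ell<2\pi$, then

$$\pi/3<a_*<\pi/2,\qquad \pi<\lambda+a_*<4\pi/3,\qquad \sin\tfrac{\lambda+a_*}{2}=\sin a_*.$$

Hence, by (3), condition (ii) with $A=a_*$ implies

$$\chi>0\quad\text{and}\quad \operatorname{Re}\omega<2\cos a_*<1. \tag{4}$$

### A. Short Dubins paths

**Lemma 1.** *A path of positive length between two poses that are mirror images has length at least $2\pi$. Also, $D\ge\min\{W,2\pi\}$.*

*Proof.* Take a path of length $L\in(0,2\pi)$, and choose the end headings by continuity along it. Measured from the mean of the end headings, the heading $\theta$ runs from $-a$ to $a$. Let $m=\max|\theta|$. The total variation of $\theta$ is at least $2m$, so $|a|\le m\le L/2<\pi$. Since $|\dot\theta|\le1$,

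$$X-L\cos m\ \ge\int(\cos\theta-\cos m)\,|d\theta|\ \ge\ 2\sin m-2m\cos m.$$

Thus $X\ge2\sin m+(L-2m)\cos m$. This is positive for $m\le\pi/2$. For $m>\pi/2$ it is positive because $L-2m<2(\pi-m)<2\tan(\pi-m)$. So $X>0$, which proves the first claim and shows that these coordinates are the normalized ones.

By reflection assume $a\ge0$. The center $x+ie^{i\theta}$ of the left turning circle moves at speed $1-\dot\theta$, and its displacement is $z-2\sin a$. Therefore $L-2a\ge|z-2\sin a|=|\omega-c_a|$. ∎

**Lemma 2.** *Let $0<\ell<2\pi$.*

*(a) If $|\omega|\ge2$, then $D\le\ell$ if and only if $\Phi\le\ell$.*

*(b) If $|\omega|<2$, then $D\le\ell$ if and only if $\lambda+|a|>\pi$ and $|\omega-c_{-|a|}|\ge4\sin\frac{\lambda+|a|}{2}$. These conditions imply (ii).*

The proof is in the Appendix. In particular, $D>\ell$ at every state that satisfies neither (i) nor (ii).

### B. Strategy of the pursuer

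**Lemma 3.** *Under (i) or (ii), the pursuer can force $D\le\ell$.*

*Proof.* By Lemma 2, $D\le\ell$ holds already unless we are in case (ii) with $|a|<a_*$. In that case, reflect so that $Y\le0$, and let the pursuer turn right ($u=-1$) until $D\le\ell$.

Then $a$ is nondecreasing. While $|a|<a_*$ and (ii) holds, (4) gives $Y<0$ and $\chi>0$. So $\dot X\ge0$, and (2) and (3) give

$$\dot d=4|p|\,\sin\frac{a_*-a}{2}\,\sin\Bigl(\chi+\frac{a+a_*}{2}\Bigr)\ge0.$$

Hence $d\ge4\sin a_*$ persists until $a=a_*$ or $|\omega|=2$. If $a=a_*$ occurs first, Lemma 2(b) gives $D\le\ell$. If $\omega$ reaches a point $c_M$, then $d\ge4\sin a_*$ and (3) give $a_*\le M\le\lambda$. Thus $\Phi=2M\le\ell$, and Lemma 2(a) applies.

Suppose neither event occurs. Then $a$ tends to a limit $a_\infty>-a_*$, and $\int(1-|p|)\,dt<\infty$. By (2), $\omega$ is asymptotic to a uniform rotation about $c_{-a_\infty}$. This center lies on the boundary of the disc $|\omega|<2$, so the rotation must have radius zero. But $|c_{-a_\infty}-c_{-a_*}|<4\sin a_*$, which contradicts $d\ge4\sin a_*$. ∎

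### C. Strategy of the target

Call a state an *escape state* if the target has a path of some length $\tau\in(0,2\pi-\ell)$ that ends at a mirror image of the pursuer's present pose.

**Lemma 4.** *From an escape state the target can keep $D>\ell$ forever. A normalized state is an escape state if $X>0$ and $\arg\omega>\lambda$, or if $X=0$ and $\omega\le0$.*

*Proof.* Fix the mirror line. The target flies the path of length $\tau$, and then follows the reflection of the pursuer's path with delay $\tau$. At every instant, the next $\tau$ units of its path end at the mirror image of the pursuer's current pose. Lemma 1 gives $D+\tau\ge2\pi$, so $D>\ell$.

For the second claim, assume $Y\le0$ and hold the pursuer fixed. Put $\omega_\pm=2\cos a\pm Y+iX$, so that $\omega=\omega_+$. The vector from the pursuer's right turning center to the target's left turning center is $i\,\overline{\omega_+}\,e^{i(\theta_P+\theta_T)/2}$. A left arc of length $s$ flown by the target leaves this vector fixed, so it multiplies $\omega_+$ by $e^{is/2}$. By reflection, a right arc multiplies $\omega_-$ by $e^{is/2}$.

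If $X>0$ and $\arg\omega>\lambda$, a left arc of length $2(\pi-\arg\omega)$ leads to $X=0$. If $\omega=0$, every short left arc does so. If $X=0$ and $\omega<0$, then $\omega_+<0<\omega_-$. A short left arc makes $X$ negative, and a short right arc returns it to zero. ∎

From now on, fix the pursuer's strategy. If the target path under construction reaches an escape state, with $D>\ell$ up to that time, we keep it up to that time and continue by Lemma 4. Since the set $\{D>\ell\}$ is open, we can do the same if escape states occur arbitrarily soon after such a time. It therefore suffices to follow the motion until one of these things happens.

**Lemma 5.** *If $|\omega|<2$ and (ii) fails, the target can keep $D>\ell$ forever.*

*Proof.* We may assume $\ell>\pi$, because at a given state (ii) fails for all $\ell$ slightly larger than $\pi$. For $|a|\le\pi/2$, its right side tends to $4$ as $\ell\downarrow\pi$, while its left side is at most $|\omega|+2<4$. For $|a|>\pi/2$ and $\pi<\ell<2|a|$, condition (ii) would give $D\le\ell<W$, contrary to Lemma 1.

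Put $h=d-4\sin\frac{\lambda+A}{2}$. By Lemma 2, it is enough to maintain

$$|\omega|<2\quad\text{and}\quad h<0. \tag{5}$$

Follow $(X,Y,a)$ continuously. By Lemma 4, we may assume throughout that

$$\omega\ne0\quad\text{and}\quad 0\le\arg\omega\le\lambda. \tag{6}$$

Indeed, if $\omega$ crosses the positive real axis, its renormalized value is $-2\cos a-|Y|+i|X|$. This has argument close to $\pi$, so it is an escape state.

Reflect so that either $Y<0$, or $Y=0$ and $a<0$. This is possible because (5) excludes $Y=a=0$. The target repeats three maneuvers.

1. *Turn.* If $a<a_*$, use $w=1$ until $a=a_*$ or $Y$ returns to zero.
2. *Hold.* If $a\ge a_*$ and $Y<0$, use $w=u$ until $Y=0$.
3. *Reverse.* If $a<1/4$, use $w=1$ for a further time $1/8$. In either case, reflect the coordinates and return to the first maneuver.

Since $\dot Y<0$ during a turn while $a<0$, each reversal starts with $Y=0$ and $a>0$. Either the reversal takes time $1/8$, or the next turn takes time at least $1/4$. So the maneuvers do not accumulate in finite time.

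*Step 1: during a turn or a hold, $\dot h\le0$ whenever $\chi\ge0$.* Note that $\chi\ge0$ is automatic when $|a|\ge a_*$, because $Y\le0$.

During a hold, $A=a$ is constant, and (1) gives

$$\frac{d}{dt}\,d^2=4(1+u)\,Y\sin a\le0.$$

During a turn with $|a|\le a_*$, equations (2) and (3) give

$$\dot h=-4p\,\sin\frac{a+a_*}{2}\,\sin\Bigl(\chi+\frac{a_*-a}{2}\Bigr)\le0.$$

During a turn with $a<-a_*$, we have $A=-a$ and

$$\dot h=2(1-p)\Bigl(\cos\frac{\lambda+A}{2}-\cos(\chi+A)\Bigr).$$

Since $\lambda+A>\pi$, the origin and the arc $\{c_M:0\le M\le\lambda\}$ lie on the same side of the chord from $c_{-A}$ to $c_\lambda$. By (6), so does $\omega$. Thus $0<\chi+A\le(\lambda+A)/2$, and again $\dot h\le0$.

*Step 2: turns and holds preserve (5).* Suppose (5) first fails at time $t_1$. By (3), $h\ge0$ at every point $c_M$ with $a_*\le M\le\lambda$. So either $h(t_1)=0$, or $\omega(t_1)=c_M$ with $|a|\le M<a_*$.

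If $h(t_1)=0$, Step 1 shows that $\chi<0$ at times arbitrarily close before $t_1$. Hence the maneuver is a turn, and at $t_1$ we have $A=a_*$, $\chi\le0$ and $d=4\sin a_*$. Together with $|\omega|\le2$ and (3), this forces $\omega(t_1)=c_{a_*}$.

In both cases, therefore, the maneuver is a turn and $\omega(t_1)=c_M$ with $|a|\le M\le a_*$. Write $\omega e^{-ia}=I+iJ$. By (2),

$$\frac{d}{dt}|\omega|^2=-4pJ,\qquad \dot J=p(I-2)-(1-p)I.$$

At $t_1$ we have $J=2\sin(M-a)\ge0$. If equality holds, then $I(t_1)=2$, so $0<I<2$ and $\dot J\le0$ just before $t_1$. In either case $J\ge0$ just before $t_1$. Then $|\omega|$ is nonincreasing there and cannot reach $2$, a contradiction.

*Step 3: the extra time in a reversal preserves (5).* Put $\xi=Y+i(X-2\sin a)$. For $w=1$,

$$\dot\xi=ip\,\xi-2i(1-p)e^{ia}.$$

Initially $\xi$ is a positive multiple of $-i$, with $|\xi|<1/2$ and $0<a<1/4$. By variation of constants, during the next $1/8$ units of time $\xi$ is a nonzero positive combination of vectors $-ie^{i\psi}$ with $0\le\psi\le3/8$, and $|\xi|\le3/4$.

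Thus $0\le Y\le3/4$ and $X<2\sin a$. Also $\dot X\ge0$ and $0<a\le3/8$. It follows that $1<\operatorname{Re}\omega\le2\cos a$ and $0\le X<2\sin a$. So $|\omega|<2$, and $h<0$ by (4). After the reflection, $Y\le0$ and $a<0$, as the next turn requires. ∎

**Lemma 6.** *If $|\omega|\ge2$ and $\Phi>\ell$, the target can keep $D>\ell$ forever.*

*Proof.* We first show that the target succeeds from every state with $X=0$ and distinct poses. If $\omega\le0$, use Lemma 4. If $0<\omega<2$, use Lemma 5. It applies because, for $\ell>\pi$, we have $A\le\pi/2$ and

$$|\omega-c_{-A}|\le\max\{2,\,4\sin\tfrac A2\}\le4\cos\tfrac A2<4\sin\tfrac{\lambda+A}{2}.$$

Now let $X>0$.

*Case $W>\ell$.* Reflect so that $a\ge0$. The target uses $w=1$ until $a=\pi$, and $w=u$ afterwards. It stops if $X$ reaches zero. For $w=1$,

$$\frac{d}{dt}(z-2\sin a)=-ip\,(z-2\sin a)-2\dot a\,e^{-ia},\qquad \dot a\ge0.$$

Hence $W=2a+|z-2\sin a|$ is nondecreasing. When $a=\pi$ we have $W\ge2\pi$. By Lemma 1, $D>\ell$ as long as $X>0$.

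Suppose $X$ reaches zero. If the poses are distinct, the first paragraph applies. If they coincide, then $z=0$, and $W>\ell$ forces $a=\pi$. In that case $\omega\to-2$, so an escape state occurred earlier.

*Case $W\le\ell$.* Here $M>|a|$. Reflect so that $Y\le0$, and use $w=1$. While $M>|a|$ and no escape state has occurred, $X>0$ and $Y=2\cos M-S\sin M-2\cos a<0$. For $S>0$, differentiating $\omega=(2+iS)e^{iM}$ and using (2) gives

$$\dot\Phi=\operatorname{Im}(e^{-iM}\dot\omega)=2p\,\bigl(1-\cos(M-a)\bigr)\ge0.$$

So $\Phi>\ell$, and $D>\ell$ by Lemma 2. If $S=0$ occurs, then $\arg\omega=\Phi/2>\lambda$, which is an escape state. If $M=|a|$ occurs, then $W=\Phi>\ell$, and the previous case applies. ∎

Lemmas 3, 5 and 6 prove Theorem 1.

**Corollary 1.** *Let $\nu=\rho=1$.*

*(a) For $0<\ell\le\pi$, lag $\ell$ can be guaranteed if and only if $D\le\ell$ initially.*

*(b) For every $\ell\in(\pi,2\pi)$, lag $\ell$ can be guaranteed from some states with $D\ge2\pi$.*

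*(c) If the initial range is at least $2\pi$, no lag smaller than $2\pi$ can be guaranteed.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 2. For (b), take $a=0$ and $\omega$ just inside the disc near $c_{\pi-a_*}$. Then $d$ is close to $4$, so (ii) holds, while Lemma 2(b) gives $D\ge2\pi$. For (c), condition (i) implies $|z|\le\ell$, and condition (ii) implies $|z|=|\omega-2\cos a|<4$. ∎

## IV. Optimal Interception at Long Range

Now let $0<\nu\le1$ and $0<\rho\le1$. Take the initial line of sight as the positive real axis, so that $x_T(0)-x_P(0)=r>0$. Put

$$f(\delta)=|\delta|-\sin|\delta|.$$

This function is $C^2$ and increasing in $|\delta|$, with $f'(\delta)=\operatorname{sgn}\delta\,(1-\cos\delta)$. Let $\alpha$ and $\beta$ range over the representatives in $[-3\pi,3\pi]$ of the initial headings of the pursuer and the target. Define

$$G(\alpha,\beta)=\max_{|\varphi|\le1}\bigl[r\cos\varphi+\rho f(\alpha-\varphi)-f(\beta-\varphi)\bigr],\qquad \Gamma=\min_\alpha\max_\beta G(\alpha,\beta). \tag{7}$$

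For large $r$ the bracket is strictly concave, its maximizer is $O(1/r)$, and

$$G(\alpha,\beta)=r+\rho f(\alpha)-f(\beta)+O(1/r). \tag{8}$$

The maximizer is the direction of a common tangent of two turning circles. If both vehicles turn onto that tangent, the lag at time $t$ is $G-(1-\nu)t$.

**Theorem 2.** *For each $\nu\in(0,1]$ there is $r_0(\nu)$ such that the following holds for all $\rho\in(0,1]$ and $r\ge r_0(\nu)$.*

*(a) If $\nu<1$ and $0<\ell\le\nu r/2$, the infimum of the times by which lag $\ell$ can be guaranteed is $(\Gamma-\ell)/(1-\nu)$.*

*(b) If $\nu=1$ and at least one initial heading has a representative in $[-3,3]$, the infimum of the lags that can be guaranteed is $\Gamma$.*

Propositions 1 and 2 prove the upper and lower bounds. The positive constants $K,\kappa$ and those in $O(\cdot)$ depend only on $\nu$, and $r$ is assumed large.

For continuous real headings, define the progress of each vehicle in a direction $\varphi$ by

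$$B_P=\operatorname{Re}(x_Pe^{-i\varphi})-\rho f(\theta_P-\varphi),\qquad B_T=\operatorname{Re}(x_Te^{-i\varphi})-f(\theta_T-\varphi).$$

These play the role of Busemann functions. Differentiation gives

$$B_P(t)=B_P(0)+t-\Lambda_P(t),\qquad B_T(t)=B_T(0)+\nu t-\Lambda_T(t).$$

With $\gamma=\theta_P-\varphi$ and $\delta=\theta_T-\varphi$, the *losses* are

$$\Lambda_P=\int_0^t(1+u\operatorname{sgn}\gamma)(1-\cos\gamma)\,ds,\qquad \Lambda_T=\nu\int_0^t(1+w\operatorname{sgn}\delta)(1-\cos\delta)\,ds. \tag{9}$$

The losses are nondecreasing. A vehicle loses nothing while it turns at full rate towards $\varphi$ or flies in that direction. By the Cauchy–Schwarz inequality and $\sin^2\delta\le2(1-\cos\delta)$, each loss satisfies

$$(\partial_\varphi\Lambda)^2\le4t\Lambda. \tag{10}$$

Fix $\varepsilon\in(0,1)$ and an $\alpha$ that attains the minimum in (7), and let $\theta_P(0)=\alpha$. For each representative $\beta_k$, let $\varphi_k$ be the maximizer in $G(\alpha,\beta_k)$. A superscript $k$ means that the target's heading is continued from $\beta_k$. Define

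$$\delta_k=\theta_T^k-\varphi_k,\qquad \sigma_k(t)=\varepsilon+\Gamma-G(\alpha,\beta_k)+\Lambda_T^k(t,\varphi_k).$$

The *slack* $\sigma_k$ is nondecreasing and at least $\varepsilon$. The pursuer can compute it from the target's past path.

**Algorithm 1** (interception strategy)

1. At each of the times $0,\varepsilon,2\varepsilon,\dots$, choose an index $k$ with the smallest slack. Turn at full rate until $\theta_P=\varphi_k$, and then fly straight.
2. Stop doing so at the first time $t_1$ at which $\sigma_k\ge4f(\delta_k)$ for some $k$.
3. Fly a shortest path to the pose $q_T(t_1)$, and then follow the trail.

**Proposition 1.** *There is $t_0=t_0(\nu)$ such that, against every target path, Algorithm 1 has $t_1\le t_0$ and*

$$D(t_1)\le\Gamma+\varepsilon-(1-\nu)t_1.$$

*Proof. Step 1: $t_1$ is bounded.* Before $t_1$, no $\delta_k$ vanishes. So there are two consecutive representatives with $\delta_j>0>\delta_k$ throughout, and $|\delta_j|+|\delta_k|=2\pi+O(1/r)$.

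For either of them put $y=\sigma-f(\delta)$. By (9), $\dot y=\nu(1-\cos\delta)\ge0$. Since $0<\sigma<4f(\delta)$, we have $|y|\le3f(\delta)\le K$. When $0<|\delta|\le4$, we also have $1-\cos\delta\ge\kappa f(\delta)^{2/3}$. Thus the bounded nondecreasing function $y^{1/3}$ grows at a rate bounded below whenever $|\delta|\le4$. At every instant one of the two indices has $|\delta|\le4$. This bounds $t_1$ by a constant $t_0$.

*Step 2: the pursuer's loss is small.* We claim that for any two distinct indices,

$$\max\{\sigma_j(t),\sigma_k(t)\}\ge\kappa t\qquad(0\le t\le t_0). \tag{11}$$

If $|\beta_j|$ or $|\beta_k|$ is at least $\pi+1/4$, then (8) bounds the corresponding slack below by a positive constant, because some representative lies in $[-\pi,\pi]$. Otherwise $\beta_j$ and $\beta_k$ are within $1/4$ of $\pi$ and $-\pi$, in some order. For $t\le1$, the angles $\delta_j,\delta_k$ then have opposite signs and negative cosines, so $\dot\sigma_j+\dot\sigma_k\ge2\nu$. Monotonicity of the slacks gives (11).

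The pursuer's heading moves monotonically to the interval spanned by the $\varphi_k$ and then stays in it. Its loss rate for any $\varphi_k$ is zero outside that interval and $O(r^{-2})$ inside it. The rate is also zero while $k$ is the chosen index.

Fix $k$, and let $t'$ be the last sampling time before $t_1$ at which another index was chosen. If there is none, the loss is zero. Otherwise it is at most $K(t'+\varepsilon)/r^2$, and (11) gives $\sigma_k(t')\ge\kappa t'$. Since also $\sigma_k\ge\varepsilon$,

$$\Lambda_P(t_1,\varphi_k)\le K\sigma_k(t_1)/r^2. \tag{12}$$

*Step 3: the slack pays for the last turn.* At time $t_1$, take $k$ with $\sigma_k\ge4f(\delta_k)$, and put

$$F(\varphi)=\operatorname{Re}\bigl((x_T-x_P)e^{-i\varphi}\bigr)+\rho f(\theta_P-\varphi)+f(\theta_T^k-\varphi).$$

Since $x_T-x_P=r+O(1)$, we have $F''\le-r/2$ on $[-1,1]$, and $F$ has an interior maximizer $\varphi$. Consider a path that turns from $\theta_P$ to $\varphi$, goes straight, and turns to $\theta_T^k$. The equation $F'(\varphi)=0$ says that its displacement perpendicular to $e^{i\varphi}$ matches that of $x_T-x_P$. A segment of length $r+O(1)$ matches the parallel displacement, and the total length is then $F(\varphi)$. Therefore

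$$D(t_1)\le\max F\le F(\varphi_k)+F'(\varphi_k)^2/r.$$

Now $F=B_T^k-B_P+2f(\theta_T^k-\varphi)$, so

$$F(\varphi_k)=\Gamma+\varepsilon-(1-\nu)t_1-\sigma_k+\Lambda_P+2f(\delta_k).$$

At time zero, $\varphi_k$ is a critical point of $B_T^k-B_P$. Hence

$$F'(\varphi_k)=\partial_\varphi\Lambda_P-\partial_\varphi\Lambda_T^k-2f'(\delta_k).$$

By (10), (12), $\Lambda_T^k\le\sigma_k$ and $(f')^2\le Kf$, we get $F'(\varphi_k)^2\le K\sigma_k$. Combining these estimates,

$$D(t_1)\le\Gamma+\varepsilon-(1-\nu)t_1-\sigma_k\Bigl(\frac12-\frac Kr\Bigr).$$

The last factor is positive for large $r$. ∎

Thus the pursuer reaches the trail by time $\Gamma+\varepsilon+\nu t_0$. It can follow the trail because $\rho\le1$, and its lag at time $t$ is then at most $\Gamma+\varepsilon-(1-\nu)t$. This proves the upper bound in Theorem 2(b). It also proves the upper bound in (a), since $\Gamma=r+O(1)$ and $\ell\le\nu r/2$ imply

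$$\frac{\Gamma+\varepsilon-\ell}{1-\nu}\ge\Gamma+\varepsilon+\nu t_0.$$

**Proposition 2.** *Under the hypotheses of Theorem 2, every pursuer strategy admits a target path on which any interception at time $t$ has lag at least $\Gamma-(1-\nu)t$.*

*Proof.* For a direction $\varphi$, let $b(q)$ be the maximum of $B_P$ over the representatives of the heading of the pose $q$. It is attained when $|\theta-\varphi|\le\pi$. By (9), $b$ increases by at most the length flown along any pursuer path. Since $\rho\le1$, the same holds along the trail, and $b(q_T)\ge B_T$. So $q_P(t)=q_T(s)$ implies

$$\nu(t-s)\ge B_T(t)-b(q_P(t)). \tag{13}$$

Take the representatives $\alpha_1\in[-2\pi,0)$ and $\alpha_2=\alpha_1+2\pi$. For $j=1,2$, choose $\beta_j$ to maximize $G(\alpha_j,\cdot)$, and let $\varphi_j$ be the corresponding direction. Continue the headings from $\alpha_j$ and $\beta_j$. Let $\gamma_j,\delta_j$ be the angles in (9), and put $g_j=B_T-B_P$ for these choices. Then $g_j(0)\ge\Gamma$.

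Suppose that at some time $t_2$, for some $j$,

$$|\gamma_j|\le\pi\quad\text{and}\quad g_j\ge\Gamma-(1-\nu)t_2. \tag{14}$$

The target then turns until $\delta_j=0$ and flies straight, with no further loss. At $t_2$ we have $B_P=b(q_P)$. So (13) gives the claimed bound for all $t\ge t_2$.

If (14) fails at time zero for both $j$, then $\gamma_1<-\pi$ and $\gamma_2>\pi$. Call the period during which these two inequalities persist the waiting period. Since $\gamma_2-\gamma_1=2\pi+O(1/r)$, the pursuer's heading during this period is $\pi+O(1/r)$ modulo $2\pi$. Its loss rates for $j=1,2$ are

$$(1-u)\bigl(2-O(r^{-2})\bigr)\quad\text{and}\quad(1+u)\bigl(2-O(r^{-2})\bigr).$$

The difference $\delta_2-\delta_1$ is constant. While $\delta_1\delta_2>0$, the target turns at full rate so as to reduce both $|\delta_j|$, and it loses nothing. Afterwards it uses $w=u\operatorname{sgn}(\delta_2-\delta_1)$, except that it flies straight whenever this turn would make $\delta_1\delta_2$ positive. By (9), its loss rates are at most

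$$\nu(1-u)(1-\cos\delta_1)\quad\text{and}\quad\nu(1+u)(1-\cos\delta_2).$$

If $\nu<1$, these are at most the pursuer's rates for large $r$. No interception occurs during the waiting period. Indeed, relative to $x_P(0)$, the pursuer has real part at most $-\nu t$, while the trail has real part at least $r-\nu t$.

If $\nu=1$, the hypothesis in (b) must be met by the target's heading. By (8), both $\beta_j$ are its representative in $[-3,3]$. Hence $\delta_2-\delta_1=O(1/r)$, and the target's loss rates are again at most the pursuer's. The target's heading stays in $[-3,3]$, so again no interception occurs during the waiting period.

In both cases $g_j\ge\Gamma-(1-\nu)t$ holds for both $j$ throughout the waiting period. If that period ends, (14) holds at its end. ∎

This completes the proof of Theorem 2. Unless the pursuer starts within an angle $O(1/r)$ of pointing directly away from the target, (14) holds at time zero. The worst target path is then a fixed turn followed by a straight line, and knowing it in advance would not help the pursuer.

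As an example, take a head-on encounter with $\rho=1$, so that $\alpha=0$ and $\beta=\pm\pi$. The maximum in (7) is attained at $|\sin\varphi|=2/r$, and

$$\Gamma=\sqrt{r^2-4}+2\arcsin(2/r)-\pi.$$

The shortest path to the target's initial pose has length $\Gamma+2\pi$. Compared with flying there and following the trail, Algorithm 1 saves one full turning circle of lag, up to $\varepsilon$.

## V. CONCLUSIONS

We studied interception from behind when the target's path is unknown. For identical vehicles and lags shorter than one turning circle, we found the winning set of the pursuer in closed form at every initial state. At long range, for a pursuer at least as fast as the target and with no larger turn radius, we found the exact value of the game under the hypotheses of Theorem 2. Algorithm 1 attains this value to any prescribed accuracy.

We have not computed the smallest admissible range $r_0(\nu)$. Lags of $2\pi$ or more for identical vehicles at moderate range remain open, as do the headings excluded in Theorem 2(b).

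## Appendix

*Proof of Lemma 2.* Reflection maps $(X,Y,a)$ to $(X,-Y,-a)$. Flying the headings of a path in reverse order maps $(X,Y,a)$ to $(X,Y,-a)$. Both operations preserve length and the types CSC and CCC. We may therefore assume $a\ge0$ and $Y\le0$. Then $\omega$ lies in the quadrant

$$Q=\{\operatorname{Re}\omega\le2\cos a,\ \operatorname{Im}\omega\ge0\}.$$

Integrating $e^{i\theta}$ along a path whose heading runs from $-a$ to $a$ gives the following endpoints.

| Type | Lengths of the pieces | Total length $L$ | $2\cos a+Y+iX$ |
|---|---|---|---|
| RSL | $M-a,\ S,\ M+a$ | $2M+S$ | $(2+iS)e^{iM}$ |
| LSL | $a-\varphi,\ s,\ a+\varphi$ | $2a+s$ | $c_a+is\,e^{i\varphi}$ |
| RLR | $s_1,\ v,\ s_2$ | $2(v-a)$ | $c_{-a}+4i\sin\frac v2\,e^{i(s_1-s_2)/2}$ |

By Dubins' theorem and the proof of Lemma 1, every shortest path with $L<2\pi$, $a\ge0$ and $Y\le0$ is on this list, with $0\le\varphi\le a$, or with $v>\pi$ and $s_1\ge s_2$. Indeed, RSR and LRL paths have $a<0$, and LSR paths have $Y>0$, unless they reduce to a segment or a single left arc.

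The first two families have $|\omega|\ge2$. They share the ray $M=\varphi=a$, which cuts $Q\cap\{|\omega|\ge2\}$ into two parts. The part with $M\le a$ is covered by LSL paths, and the part with $M\ge a$ by RSL paths. In both parts the path has length $\Phi$.

*(a)* We have just seen that $D\le\Phi$, with equality if a shortest path is of type CSC and shorter than $2\pi$. It remains to show that $\Phi\le L$ at the end of an RLR path with $L<2\pi$, $v>\pi$ and $|\omega|\ge2$.

Keep $L$ and $a$ fixed, and increase $s_2$ from zero to its actual value. The point $\omega$ starts at $c_{L/2}$ and rotates clockwise about $c_{-a}$. It stays in $Q$, by the proof of Lemma 1 and because $s_1\ge s_2$. By (3), it enters the disc $|\omega|<2$ and leaves it at $c_M$ with $M=2\pi-L/2-2a<L/2$. There $\Phi=2M<L$.

After that, the derivative of $\Phi$ along the rotation is $-2+2\cos(M+a)$ in the RSL part and $-4\sin a\sin\varphi$ in the LSL part. Both are nonpositive, so $\Phi\le L$.

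*(b)* If $D\le\ell$, a shortest path is of type RLR with $\pi<v\le\lambda+a$. The table then gives both inequalities.

Conversely, suppose they hold. Write $\omega=c_{-a}+id\,e^{i\chi}$ with $0\le\chi\le\pi/2$. Since $d<4$, there is $v\in(\pi,\lambda+a]$ with $d=4\sin(v/2)$. By (3), $|\omega|<2$ implies $\chi+a<v/2$. So $s_{1,2}=v/2-a\pm\chi$ are positive. They give an RLR path of length $2(v-a)\le\ell$ that ends at $\omega$.

It remains to derive (ii). We have $2a<v\le\lambda+a$, so $a<\lambda$ and $\ell>\lambda+a>\pi$. If $a\ge a_*$, this is all that is needed.

Let $a<a_*$. For $a'\in[a,a_*]$, the inequality $|\omega-c_{-a'}|\ge4\sin\frac{\lambda+a'}2=|c_\lambda-c_{-a'}|$ is equivalent to

$$4\operatorname{Re}\bigl((c_\lambda-\omega)e^{ia'}\bigr)\ge4-|\omega|^2. \tag{15}$$

Write $c_\lambda-\omega=|c_\lambda-\omega|\,e^{i(\lambda+\psi)}$ with $|\psi|<\pi/2$. The angle $\lambda+\psi+a'$ stays in $(\pi/2,11\pi/6)$. On this interval the cosine increases once it is positive. Since (15) holds at $a'=a$ and its right side is positive, it also holds at $a'=a_*$. This is (ii). ∎
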